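# Optimal Sample Amplification in Gaussian Models with Structured Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample amplifier turns $n$ independent draws from an unknown distribution into $n+m$ points that cannot be told apart from $n+m$ independent draws. For Gaussians with unknown covariance, the optimal rate is known in the unstructured case, where $n$ must be at least of the order of the dimension $d$. It has remained open for structured classes such as graphical and factor models. We determine it, up to constant factors in the error and the sample size, for arbitrary well-conditioned classes of Gaussians. The optimal total variation error is of order $\min\{1,m\sqrt{k}/n\}$, where $k\gtrsim1$ is the intrinsic dimension of the class, defined through local metric entropy. In particular, a graphical model of small degree $\Delta$ can be amplified from order $\sqrt{d\Delta\log d}$ samples, and a model with $q$ factors from order $q$ samples. Both rates are optimal, and both can be far below $d$. The amplifier hides draws from a crude estimate by a random rotation of the sample.

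## 1 Introduction

Synthetic data are widely used to enlarge training sets, which raises the question of when the enlarged set is as good as a real one. Axelrod et al. (2020) formalized this question as *sample amplification*. An amplifier receives $n$ independent draws from an unknown member $P$ of a known class and performs a randomized transformation
$$
(X_1,\dots,X_n)\;\longrightarrow\;(Y_1,\dots,Y_{n+m}).
$$
The law of the output must be close to $P^{\otimes(n+m)}$ in total variation (TV) distance. The smallest achievable error is Le Cam's measure of the information in additional observations (Le Cam, 1974; Mammen, 1986; Low and Zhou, 2007). The notion has recently appeared in work on quantum cloning (Bansal et al., 2026) and on the hardness of learning to sample (Risteski and Vuong, 2026).

Amplification can be much cheaper than learning. For $\mathcal N(\mu,I_d)$, one extra point can be produced from order $\sqrt d$ samples, whereas learning takes order $d$ (Axelrod et al., 2020). With an unknown and unstructured covariance, the two numbers are $d$ and $d^2$ (Axelrod et al., 2024). The latter paper also develops general amplifiers, based on sufficiency and on shuffling, and a general lower bound for product models.

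In high dimension, however, a covariance matrix is usually assumed to have structure: a sparse inverse, a few factors, a band, or stationarity. Such models have dependent coordinates and are often used with $n\ll d$. In this regime an amplifier must increase the rank of the data matrix, so it cannot merely recombine its input. It also cannot simply insert a draw from a poor estimate, because a verifier who knows the true covariance would recognize that draw.

Axelrod et al. (2020) ask for tight bounds for further natural classes. To our knowledge, no general answer is available for structured covariance models, and it was not known whether a sparse graphical model can be amplified from $d^{0.99}$ samples.

**Our contributions.** We characterize the optimal error for arbitrary well-conditioned classes of Gaussians, with no convexity, smoothness or product assumption. The error is of order $\min\{1,m\sqrt k/n\}$, where $k$ is the intrinsic dimension of the class.

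The upper bound comes from a new amplifier, whose error is linear in the Frobenius error of a plug-in estimate. This remains true when the estimated and true distributions are almost mutually singular. The lower bound also shows that the error tends to one when $m\gg n/\sqrt k$. Finally, we show that the conditioning assumption can be removed when $n\gtrsim d$, and that without it the equivalence between amplification and estimation can fail.

## 2 Set-up

This section defines the problem and the amplifier that we analyze.

**Sample amplification.** Let $\Theta$ be a nonempty set of pairs $\theta=(\mu,\Sigma)$, with $\mu\in\mathbb R^d$ and $\Sigma\succ0$, and let $P_\theta=\mathcal N(\mu,\Sigma)$. The optimal amplification error is
$$
\varepsilon^\star(n,m):=\inf_{T}\ \sup_{\theta\in\Theta}\ \mathsf{TV}\big(TP_\theta^{\otimes n},\,P_\theta^{\otimes(n+m)}\big),
$$
where $T$ ranges over Markov kernels from $(\mathbb R^d)^n$ to $(\mathbb R^d)^{n+m}$.

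**Estimation error.** We equip $\Theta$ with the distance $\|\theta-\theta'\|^2:=\|\mu-\mu'\|_2^2+\|\Sigma-\Sigma'\|_{\mathrm F}^2$. For an estimate $\widehat\theta=(\widehat\mu,\widehat\Sigma)$ with $\widehat\Sigma\succ0$, we also use the affine-invariant loss
$$
\mathsf{err}(\widehat\theta,\theta):=\big\|\Sigma^{-1/2}(\widehat\mu-\mu)\big\|_2+\big\|\Sigma^{-1/2}\widehat\Sigma\,\Sigma^{-1/2}-I\big\|_{\mathrm F}.
$$

**Means and contrasts.** Samples are stored as the rows of a matrix. For each $j$, fix a $j\times j$ orthogonal matrix with first row $j^{-1/2}(1,\dots,1)$. Applied to $j$ samples, it produces $\sqrt j$ times their mean and $j-1$ further rows, called the *contrasts*. The samples are i.i.d. $\mathcal N(\mu,\Sigma)$ exactly when the mean is $\mathcal N(\mu,\Sigma/j)$ and, independently, the contrasts are i.i.d. $\mathcal N(0,\Sigma)$.

**The rotation amplifier.** Let $n\ge2$, $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$.

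1. Compute an estimate $(\widehat\mu,\widehat\Sigma)$ from the first $n_1$ samples. Compute the mean $\overline X$ and the contrasts of the other $n_2$.
2. Set
$$
\overline Y=\widehat\mu+\sqrt{\frac{n_2}{n_2+m}}\,\big(\overline X-\widehat\mu\big).\tag{2.1}
$$
3. Stack $m$ independent draws from $\mathcal N(0,\widehat\Sigma)$ on top of the contrasts. Multiply the result on the left by an independent Haar-distributed orthogonal matrix.
4. Output the first $n_1$ samples, followed by the $n_2+m$ points whose mean is $\overline Y$ and whose contrasts are the rows from step 3.

The map (2.1) has the form of the DDIM update of Song et al. (2021). It rescales the residual by the ratio of two noise levels, so the Gaussian noise is transported exactly. This choice of coefficient is what removes the ambient dimension in the sampling guarantees of Tang and Yan (2025) and Liang et al. (2025). Step 3 has the analogous property for the contrasts: directions in which $\widehat\Sigma$ is correct contribute no error. Random rotations of Gaussian data matrices also appear in the reductions of Brennan and Bresler (2019).

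**Notation.** For matrices, $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\langle\cdot,\cdot\rangle$ denote the operator norm, the Frobenius norm and the trace inner product. We write $\mathbb P_\theta$, $\mathbb E_\theta$ and $\mathsf{Var}_\theta$ for i.i.d. sampling from $P_\theta$, whose density is $p_\theta$. The symbols $\lesssim$ and $\asymp$ hide constants that depend at most on the parameter $\kappa$ below.

## 3 Main results

Our main theorem uses one assumption, which is common in structured covariance estimation.

**Assumption 1.** There is $\kappa\ge1$ such that $I\preceq\Sigma\preceq\kappa I$ for all $(\mu,\Sigma)\in\Theta$.

Since $\varepsilon^\star$ is unchanged by an invertible linear change of coordinates, it is enough that the assumption hold in some coordinate system. We measure the size of $\Theta$ by its local metric entropy, following Le Cam (1973) and Birgé (1983).

**Definition 1 (Intrinsic dimension).** For $r>0$, let $M(r)$ be the largest size of a subset of $\Theta$ whose pairwise distances all lie in $[r,4r]$. The intrinsic dimension of $\Theta$ at sample size $t>0$ is
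$$
k(t):=\sup\big\{tr^2:\ r>0,\ \log M(r)\ge tr^2\big\},\qquad \sup\emptyset:=0.
$$

If $\Theta$ lies in a $p$-dimensional affine space, a volume comparison gives $k(t)\le p\log 9$. In particular, $k(t)$ is always finite.

**Theorem 1.** *Suppose that Assumption 1 holds, $n\ge2$ and $1\le m\le n$. Put $k_+=k(2^{-13}\kappa^{-2}n)$ and $k_-=k(32\kappa n)$. There are constants $c,C>0$, depending only on $\kappa$, such that*
$$
\varepsilon^\star(n,m)\le C\,\frac{m\sqrt{1+k_+}}{n}.\tag{3.1}
$$
*If $k_-\ge1/2$, then also*
$$
\varepsilon^\star(n,m)\ge c\min\Big\{1,\frac{m\sqrt{k_-}}{n}\Big\}
\qquad\text{and}\qquad
\varepsilon^\star(n,m)\ge1-\frac{Cn^2}{m^2k_-}.\tag{3.2}
$$

The upper bound follows from a guarantee that needs no assumption on the class.

**Theorem 2.** *For every $n\ge2$, $m\ge1$, estimator $\widehat\theta$ and parameter $\theta$, the rotation amplifier $T$ satisfies*
$$
\mathsf{TV}\big(TP_\theta^{\otimes n},P_\theta^{\otimes(n+m)}\big)\le\mathbb E_\theta\min\Big\{1,\ \frac{9m}{\sqrt n}\,\mathsf{err}(\widehat\theta,\theta)\Big\}.
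$$

Both theorems are proved in Section 4. We first comment on their content.

- *Tightness.* The condition $k_-\ge1/2$ holds whenever $\Theta$ is connected and has diameter at least $n^{-1/2}$, since a suitable pair of points then witnesses $k_-\ge\log2$. If $\Theta$ is also star-shaped, then $M$ is nonincreasing, so $k(t)\le k(at)\le ak(t)$ for $a\ge1$. In this case
$$
\varepsilon^\star(n,m)\asymp\min\big\{1,\ m\sqrt{k(n)}/n\big\}.
$$

- *Amplification and estimation.* Let $R_N$ be the minimax value of $\mathbb E_\theta\|\widehat\theta-\theta\|^2$ with $N$ samples. In the setting of (3.2), the two theorems and Lemma 2 below give
$$
\min\big\{1,\ m\sqrt{R_{\lceil 2^{15}\kappa^3n\rceil}/n}\big\}\ \lesssim\ \varepsilon^\star(n,m)\ \lesssim\ m\sqrt{R_{\lfloor n/2\rfloor}/n}.
$$
Producing one extra point therefore corresponds to estimation with error of order $\sqrt n$. Learning the distribution requires error of order one.

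- *Adaptivity and computation.* Theorem 2 holds separately at each $\theta$, so the amplifier adapts to unknown structure whenever the estimator does. Apart from one call to the estimator, it uses only standard matrix operations. The estimator that we use to prove (3.1) for arbitrary classes is not computationally efficient.

The next result specializes these bounds to two standard models.

**Corollary 1.** *Let $d$ exceed a universal constant, $n\ge2$, $1\le m\le n$ and $\mu=0$.*

*(a) Graphical models. Let $1\le\Delta\le d^{1/4}$. Consider all $\Sigma$ with $I\preceq\Sigma\preceq4I$ whose inverse has at most $\Delta$ nonzero off-diagonal entries in each row. Then*
$$
\varepsilon^\star(n,m)\asymp\min\big\{1,\ m\sqrt{d\Delta\log d}/n\big\}.
$$

*(b) Factor models. Let $1\le q\le d/2$. Consider all $\Sigma$ with $I\preceq\Sigma\preceq2I$ and $\operatorname{rank}(\Sigma-I)\le q$. Then*
$$
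\varepsilon^\star(n,m)\asymp\min\big\{1,\ m\sqrt{q\min\{n,d\}}/n\big\}.
$$

We next examine the role of Assumption 1. For any class $\Theta$ and any $S\succ0$, define
$$
\Theta_S:=\big\{(S^{-1/2}\mu,\ S^{-1/2}\Sigma S^{-1/2}):\ (\mu,\Sigma)\in\Theta,\ S\preceq\Sigma\preceq4S\big\}.
$$
Let $\overline k(t)$ be the supremum of the intrinsic dimensions of the nonempty sets $\Theta_S$.

**Corollary 2.** *There is a universal constant $C_1$ such that, for $n\ge C_1d$, the bounds of Theorem 1 hold for every class $\Theta$, with $\kappa$ replaced by $4$ and $k$ by $\overline k$.*

Without a restriction on $d$, any converse to Theorem 2 must lose a factor of order $\sqrt\kappa$.

**Proposition 1.** *For all integers $q,N\ge1$, there is a class satisfying Assumption 1 with $\kappa=q+1$ that has the following two properties. First, $\varepsilon^\star(n,m)\le2m/\sqrt n$ for all $n\ge2$ and $m\ge1$. Second, every estimator based on $N$ samples has $\sup_\theta\mathbb P_\theta(\mathsf{err}(\widehat\theta,\theta)\ge\sqrt q/3)\ge1/2$.*

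The closest earlier work is Axelrod et al. (2024), whose tools compare with ours as follows.

- Their amplifier for unknown covariance achieves $m\asymp n/d$ and so needs $n\gtrsim d$.
- For $p$-dimensional exponential families, their bound is $m\sqrt p/n+C_p/\sqrt n$. As they point out, the dimension-dependent constant $C_p$ prevents this from giving amplification at $n\asymp\sqrt p$.
- Their shuffling amplifier has error $O(m\sqrt{r_{\chi^2}/n})$, where $r_{\chi^2}$ is the minimax $\chi^2$ risk. Since $\chi^2\ge e^{\mathsf{KL}}-1$, this bound is vacuous unless the Kullback–Leibler risk is $O(\log n)$. Theorem 2 tolerates a squared error of order $n$.
- Their coordinatewise amplifiers and their general nonasymptotic lower bound require product structure. Their tight nonasymptotic bounds for other models, such as sparse means and unstructured covariance, are proved case by case.

## 4 Proof of Theorems 1 and 2

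We prove the upper bounds in Step 2 and the lower bounds in Steps 3 and 4. The auxiliary lemmas, the corollaries and Proposition 1 are proved in Appendix A.

### 4.1 Step 1: preliminaries

An amplifier can pass extra samples through unchanged, discard outputs, and be composed with another amplifier. By the triangle and data processing inequalities, it follows that for $N\ge n$ and $m,m'\ge1$,
$$
\varepsilon^\star(N,m)\le\varepsilon^\star(n,m),\qquad
\varepsilon^\star(n,m')\le\lceil m'/m\rceil\,\varepsilon^\star(n,m).\tag{4.1}
$$
Put $b:=1/(16\kappa^2)$. Under Assumption 1, Lemma 5 gives
$$
\mathsf{KL}(P_\theta\,\|\,P_{\theta'})\le\frac\kappa2\|\theta-\theta'\|^2,\qquad
\int\sqrt{p_\theta p_{\theta'}}\le e^{-b\|\theta-\theta'\|^2}.\tag{4.2}
$$
When the true parameter $\theta$ and the sample size $N$ are fixed, we write
$$
\ell_{\theta'}:=\sum_{i=1}^N\log\frac{p_{\theta'}(X_i)}{p_\theta(X_i)}.
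$$
The second bound in (4.2) then implies $\mathbb E_\theta\, e^{\ell_{\theta'}/2}\le e^{-bN\|\theta-\theta'\|^2}$.

### 4.2 Step 2: bounding the error of the amplifier

The key lemma says that a random rotation conceals a few rows with the wrong covariance. It places no restriction on $d$ or on $\|F\|$.

**Lemma 1.** *Let $1\le m\le N$, and let $F\succ-I$ be a symmetric $d\times d$ matrix. Let $Z\in\mathbb R^{N\times d}$ have independent rows, the first $m$ with law $\mathcal N(0,I+F)$ and the rest with law $\mathcal N(0,I)$. Let $O$ be an independent Haar orthogonal matrix, and let $\gamma$ be the standard Gaussian law on $\mathbb R^{N\times d}$. Then*
$$
\mathsf{TV}\big(\mathrm{Law}(OZ),\gamma\big)\le\frac{6m\|F\|_{\mathrm F}}{\sqrt N}.
$$

*Proof.* See Appendix A.1. ∎

To prove Theorem 2, condition on the first $n_1$ samples and on $\widehat\theta$. The new mean and the new contrasts are then independent.

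The vector $\overline Y$ is Gaussian with covariance exactly $\Sigma/(n_2+m)$. Its mean is $\mu+\big(1-\sqrt{n_2/(n_2+m)}\big)(\widehat\mu-\mu)$. By Pinsker's inequality, its TV distance from $\mathcal N(\mu,\Sigma/(n_2+m))$ is at most
$$
\tfrac12\big(\sqrt{n_2+m}-\sqrt{n_2}\big)\big\|\Sigma^{-1/2}(\widehat\mu-\mu)\big\|_2\le\frac m{\sqrt n}\big\|\Sigma^{-1/2}(\widehat\mu-\mu)\big\|_2 .
$$

For the contrasts, multiply on the right by $\Sigma^{-1/2}$ and apply Lemma 1 with $F=\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I$ and $N=n_2+m-1\ge n/2$. Their error is at most $9m\|F\|_{\mathrm F}/\sqrt n$.

The conditional TV error is at most the sum of these two terms, and at most one. The first $n_1$ outputs have exactly the right law, so taking expectations proves Theorem 2.

It remains to supply an estimator. The next lemma is a standard consequence of local entropy bounds.

**Lemma 2.** *Under Assumption 1, if $N\ge2^{10}\kappa^2t$, there is a $\Theta$-valued estimator based on $N$ samples with*
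$$
\sup_{\theta\in\Theta}\mathbb E_\theta\|\widehat\theta-\theta\|^2\le9\kappa^3\,\frac{1+k(t)}{t}.
$$

*Proof.* See Appendix A.2. ∎

Take $N=n_1$ and $t=2^{-13}\kappa^{-2}n$. Since $\Sigma\succeq I$, we have $\mathsf{err}(\widehat\theta,\theta)\le\sqrt2\|\widehat\theta-\theta\|$. Theorem 2 and the Cauchy–Schwarz inequality now give (3.1).

### 4.3 Step 3: tracking the information density

We prove the lower bounds in a slightly more general form, which Corollary 1 also uses. Fix $A\ge1$ and $K_*>0$. Suppose that $\Theta_0\subseteq\Theta$ and $r>0$ satisfy
$$
r\le\|\theta-\theta'\|\le Ar\ \ \text{for distinct }\theta,\theta'\in\Theta_0,\qquad
\log|\Theta_0|\ge K:=2\kappa A^2nr^2\ge K_*.\tag{4.3}
$$
After discarding points, we may assume that $|\Theta_0|=M:=\lceil e^K\rceil$. Then $M\ge2$ and $K\le\log M\le K+1$.

Define the mixture, the information density and its mean by
$$
Q_N:=\frac1M\sum_{\theta\in\Theta_0}P_\theta^{\otimes N},\qquad
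\imath_N^\theta:=\log\frac{\mathrm dP_\theta^{\otimes N}}{\mathrm dQ_N},\qquad
g_\theta(N):=\mathbb E_\theta\,\imath_N^\theta .
$$
The next lemma shows that an amplifier cannot raise the information density. Its proof is a change of measure in the style of Verdú and Han (1994).

**Lemma 3.** *For any nonempty $\mathcal S\subseteq\Theta_0$, thresholds $\tau_\theta\in\mathbb R$ and $u>0$,*
$$
\varepsilon^\star(N,m)\ge\min_{\theta\in\mathcal S}\Big\{\mathbb P_\theta\big(\imath^\theta_{N+m}>\tau_\theta+u\big)-\mathbb P_\theta\big(\imath^\theta_N>\tau_\theta\big)\Big\}-\frac{M}{|\mathcal S|}e^{-u}.
$$

*Proof.* See Appendix A.3. ∎

Genuine samples do raise it. Over $O(n)$ samples it grows by order $K$, while its fluctuations are only of order $\sqrt K$.

**Lemma 4.** *Let $K\ge6$ and $L:=64\kappa^3A^2$. For every $\theta\in\Theta_0$:*

*(a) $0\le g_\theta(N+1)-g_\theta(N)\le K/(4n)$ for all $N\ge0$, where $g_\theta(0)=0$;*

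*(b) $g_\theta(N)\ge3K/4$ for $N\ge Ln$;*

*(c) $\mathsf{Var}_\theta(\imath_N^\theta)\le10LK$ for $N\le3Ln$.*

*Proof.* See Appendix A.4. ∎

### 4.4 Step 4: bounding the optimal error from below

Let $C_2:=21\cdot24^2L^3$. We first show that for all $1\le m\le n$,
$$
\varepsilon^\star(n,m)\ge1-\frac{C_2n^2}{m^2K}.\tag{4.4}
$$
This is trivial when $K<6$, so assume $K\ge6$. Put
$$
J=\lceil Ln/m\rceil\le2Ln/m,\qquad N_j=n+jm,\qquad u=\frac{Km}{24Ln}.
$$
Then $Ln\le N_J\le3Ln$. By Lemma 4(a) and (b), $g_\theta(N_J)-g_\theta(N_0)\ge K/2$ for every $\theta$. Hence, for some $j<J$, the increments $g_\theta(N_{j+1})-g_\theta(N_j)$ have average at least $K/(2J)\ge6u$ over $\theta\in\Theta_0$.

By Lemma 4(a), each increment is at most $Km/(4n)=6Lu$. The set $\mathcal S$ of parameters whose increment is at least $3u$ therefore satisfies $|\mathcal S|\ge M/(2L)$.

Take $\tau_\theta=g_\theta(N_j)+u$. For $\theta\in\mathcal S$, Chebyshev's inequality and Lemma 4(c) give
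$$
\mathbb P_\theta\big(\imath^\theta_{N_j}>\tau_\theta\big)\le\frac{10LK}{u^2},\qquad
\mathbb P_\theta\big(\imath^\theta_{N_{j+1}}\le\tau_\theta+u\big)\le\frac{10LK}{u^2}.
$$
Consequently,
$$
\varepsilon^\star(n,m)\overset{\text{(i)}}\ge\varepsilon^\star(N_j,m)\overset{\text{(ii)}}\ge1-\frac{20LK}{u^2}-2Le^{-u}\overset{\text{(iii)}}\ge1-\frac{21LK}{u^2}.
$$
Here (i) is (4.1), (ii) is Lemma 3, and (iii) uses $e^{-u}\le u^{-2}$ and $K\ge6$. This proves (4.4).

Next we show that, for some $c=c(\kappa,A,K_*)>0$ and all $1\le m\le n$,
$$
\varepsilon^\star(n,m)\ge c\min\{1,m\sqrt K/n\}.\tag{4.5}
$$

*Case $K\ge2C_2$.* Let $x=n\sqrt{2C_2/K}\le n$. By (4.4), $\varepsilon^\star(n,\lceil x\rceil)\ge1/2$. Since $\lceil\lceil x\rceil/m\rceil=\lceil x/m\rceil$, (4.1) gives
$$
\varepsilon^\star(n,m)\ge\frac1{2\lceil x/m\rceil}\ge\frac14\min\{1,m/x\}.
$$

*Case $K_*\le K<2C_2$.* Take distinct $\theta,\theta'\in\Theta_0$, and let $v_N=\mathsf{TV}(P_\theta^{\otimes N},P_{\theta'}^{\otimes N})$. By (4.2), the KL divergence at $n$ samples is at most $K/4$. The Bretagnolle–Huber inequality gives $v_n\le1-2\eta$, where $\eta=e^{-C_2/2}/4$.

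On the other hand, (4.2) gives $v_N\ge1-e^{-bNr^2}=1-e^{-2NK/(Ln)}$. This is at least $1-\eta$ for $N\ge L'n$, where the integer $L'$ depends only on $\kappa$, $A$ and $K_*$.

The triangle and data processing inequalities give $v_{n+L'n}\le v_n+2\varepsilon^\star(n,L'n)$, so $\varepsilon^\star(n,L'n)\ge\eta/2$. By (4.1), $\varepsilon^\star(n,m)\ge\eta m/(4L'n)$. Since $K$ is bounded in this case, (4.5) follows.

Finally, suppose that $k_-\ge1/2$. Definition 1 provides $r$ with $\log M(r)\ge32\kappa nr^2\ge k_-/2$. Thus (4.3) holds with $A=4$, $K_*=1/4$ and $K\ge k_-/2$. The bounds (4.4) and (4.5) yield (3.2), which completes the proof of Theorem 1. ∎

## 5 Discussion

For well-conditioned Gaussian classes, the cost of sample amplification is governed by the square root of the intrinsic dimension. This holds with dependent coordinates and with a singular sample covariance. A single amplifier attains the rate, given a good estimator.

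Several questions remain. For ill-conditioned classes with $n\ll d$, Theorem 2 still applies, but Proposition 1 shows that it need not be tight, and we have no characterization there. We have not optimized the dependence on $\kappa$. It would also be interesting to know whether computational gaps in estimation, as in sparse principal component analysis, force gaps in amplification. Finally, Lemma 1 relies on rotation invariance, so dependent non-Gaussian models appear to need a different construction.

## Appendix A: Proof of auxiliary results

### A.1 Proof of Lemma 1

Put $\delta=m\|F\|_{\mathrm F}/\sqrt N$. We may assume that $\delta\le1/4$, since otherwise the bound exceeds one. After multiplying on the right by an orthogonal matrix, we may also assume that $F=\mathrm{diag}(a_1,\dots,a_d)$.

If $m>N/4$, then $\sqrt m\|F\|_{\mathrm F}\le2\delta\le1/2$. Using $x-\log(1+x)\le x^2$ for $x\ge-1/2$, we obtain
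$$
\mathsf{KL}(\mathrm{Law}(Z)\,\|\,\gamma)=\frac m2\big(\mathsf{Tr}\,F-\log\det(I+F)\big)\le\frac m2\|F\|_{\mathrm F}^2\le2\delta^2 .
$$
Pinsker's inequality and the rotation invariance of $\gamma$ give the claim. From now on, assume $m\le N/4$.

Let $U$ consist of the first $m$ columns of $O$. Given $U$, the columns of $OZ$ are independent, with laws $\mathcal N(0,I_N+a_jUU^\top)$. This is a spiked covariance model in which the roles of samples and coordinates are exchanged. For $m=1$ and equal $a_j$, its detection threshold was studied by Onatski et al. (2013) and Perry et al. (2018). Like the latter, we use a truncated second moment. Truncation is needed because the plain second moment is infinite when some $a_j>1$.

**A mixture representation.** Let $F_+$ be the diagonal matrix of the positive $a_j$. For each such $j$, write the law of column $j$ as a mixture of the laws $\mathcal N(\sqrt{a_j}\,Ug_j,I_N)$, with independent $g_j\sim\mathcal N(0,I_m)$. Let $G$ be the matrix with columns $g_j$. Let $f_{U,G}$ be the resulting conditional density of the whole matrix with respect to $\gamma$. The density of $OZ$ is $f=\mathbb E f_{U,G}$.

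Define
$$
\xi(G):=\frac mN\|GF_+\|_{\mathrm F}^2,\qquad
\widetilde f:=\mathbb E\big[f_{U,G}\mathbf 1\{\xi(G)\le1/16\}\big].
$$
We have $\mathbb E\xi\le\delta^2$, so $p:=\mathbb P(\xi>1/16)\le16\delta^2$. Since $\widetilde f\le f$ and $\int\widetilde f\,\mathrm d\gamma=1-p$,
$$
\mathsf{TV}\big(\mathrm{Law}(OZ),\gamma\big)\le\frac p2+\frac12\Big(\int\widetilde f^{\,2}\,\mathrm d\gamma-1+2p\Big)^{1/2}.\tag{A.1}
$$

**The second moment.** We use two Gaussian integrals, each taken relative to the standard Gaussian law. The likelihood ratios of $\mathcal N(v,I)$ and $\mathcal N(v',I)$ have inner product $e^{\langle v,v'\rangle}$. For $-I\prec B,B'\preceq0$, those of $\mathcal N(0,I+B)$ and $\mathcal N(0,I+B')$ have inner product $\det(I-BB')^{-1/2}$.

Let $(U',G')$ be an independent copy of $(U,G)$, and put $R=U^\top U'$. Then
$$
\int f_{U,G}f_{U',G'}\,\mathrm d\gamma
=e^{\langle R,\,GF_+G'^\top\rangle}\prod_{j:\,a_j\le0}\det(I_m-a_j^2RR^\top)^{-1/2}.
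$$
By concavity, $\log(1-a^2x)\ge a^2\log(1-x)$ for $a^2\le1$ and $0\le x<1$. The product is therefore at most $\det(I-RR^\top)^{-w/2}$, where $w=\|F\|_{\mathrm F}^2\le N/16$. The Cauchy–Schwarz inequality gives
$$
\Big(\int\widetilde f^{\,2}\,\mathrm d\gamma\Big)^2\le
\underbrace{\mathbb E\det(I-RR^\top)^{-w}}_{=:I_1}\ \cdot\
\underbrace{\mathbb E\Big[\mathbf 1\{\xi(G)\le\tfrac1{16}\}\,e^{2\langle R,\,GF_+G'^\top\rangle}\Big]}_{=:I_2}.
$$
Lemma 6(b) shows that $I_1\le e^{12\delta^2}$.

To bound $I_2$, fix $U$ and $G$ with $\xi=\xi(G)\le1/16$. Then
$$
\begin{aligned}
\mathbb E_{U',G'}\,e^{2\langle U',\,UGF_+G'^\top\rangle}
&\overset{\text{(i)}}\le\mathbb E_{G'}\exp\Big(\frac4N\|GF_+G'^\top\|_{\mathrm F}^2\Big)\\
&\overset{\text{(ii)}}=\det\Big(I_m-\frac8NGF_+^2G^\top\Big)^{-m/2}
\overset{\text{(iii)}}\le e^{8\xi}\le1+16\xi .
\end{aligned}
$$
Here (i) is Lemma 6(a), and (ii) integrates over the $m$ independent rows of $G'$. The positive semidefinite matrix $8GF_+^2G^\top/N$ has trace $8\xi/m\le1/2$. This justifies (ii), and it gives (iii) because $-\log(1-x)\le2x$ on $[0,1/2]$. Hence $I_2\le1+16\delta^2$.

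It follows that $\int\widetilde f^{\,2}\mathrm d\gamma\le e^{14\delta^2}\le1+28\delta^2$. By (A.1), the TV distance is at most $8\delta^2+\frac12\sqrt{60}\,\delta\le6\delta$. ∎

### A.2 Proof of Lemma 2

Put $K=1+k(t)$ and $r=\sqrt{K/t}$. By Definition 1, $\log M(s)<ts^2$ for every $s\ge r$. Let $\mathcal M$ be a maximal $r$-separated subset of $\Theta$.

We claim that, for each integer $j\ge0$, a subset of $\mathcal M$ of diameter at most $2^jr$ has at most $\exp(4^jK)$ points. For $j\le2$, this follows from $\log M(r)<K$. For $j\ge3$, choose a maximal $2^{j-2}r$-separated subset of the given set. It has at most $\exp(4^{j-2}K)$ points, and the balls of radius $2^{j-2}r$ around them cover the set. By induction, each ball contains at most $\exp(4^{j-1}K)$ points of $\mathcal M$. This proves the claim.

Fix $\theta$, and split $\mathcal M$ into the ball of radius $r$ around $\theta$ and the shells $2^{j-1}r<\|\theta'-\theta\|\le2^jr$. Since $bN\ge64t$,
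$$
\sum_{\theta'\in\mathcal M}e^{-bN\|\theta'-\theta\|^2/2}\le e^{4K}+\sum_{j\ge1}e^{4^{j+1}K-2\cdot4^{j+1}K}\le e^{5K}.\tag{A.2}
$$

Let $\widehat\theta$ maximize the likelihood over $\mathcal M$, with ties broken in a fixed order. A maximizer exists because bounded subsets of $\mathcal M$ are finite and the likelihood tends to zero as $\|\mu\|_2\to\infty$.

We analyze $\widehat\theta$ by the argument of Barron and Cover (1991). Choose $\theta_0\in\mathcal M$ within distance $r$ of $\theta$. Since $\ell_{\widehat\theta}\ge\ell_{\theta_0}$,
$$
\frac{bN}2\|\widehat\theta-\theta\|^2\le-\frac{\ell_{\theta_0}}2+\log\sum_{\theta'\in\mathcal M}\exp\Big(\frac{\ell_{\theta'}}2+\frac{bN}2\|\theta'-\theta\|^2\Big).
$$
By Jensen's inequality, (4.2) and (A.2), the right side has expectation at most $\kappa Nr^2/4+5K$. Therefore
$$
\mathbb E_\theta\|\widehat\theta-\theta\|^2\le8\kappa^3r^2+\frac{10K}{bN}\le9\kappa^3r^2 .\qquad∎
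$$

### A.3 Proof of Lemma 3

Fix an amplifier $T$. Let $\nu=TQ_N$ and $\mathcal A_\theta=\{y:\imath^\theta_{N+m}(y)>\tau_\theta+u\}$. For every $y$ we have $\sum_{\theta\in\Theta_0}\exp(\imath_{N+m}^\theta(y))=M$, and so
$$
\sum_{\theta\in\mathcal S}e^{\tau_\theta}\mathbf 1\{y\in\mathcal A_\theta\}\le Me^{-u}.
$$
Integrating against $\nu$, we find $\theta\in\mathcal S$ with $e^{\tau_\theta}\nu(\mathcal A_\theta)\le Me^{-u}/|\mathcal S|$.

On the event $\{\imath_N^\theta\le\tau_\theta\}$, the measure $P_\theta^{\otimes N}$ is at most $e^{\tau_\theta}Q_N$. Hence
$$
(TP_\theta^{\otimes N})(\mathcal A_\theta)\le\mathbb P_\theta(\imath_N^\theta>\tau_\theta)+e^{\tau_\theta}\nu(\mathcal A_\theta).
$$
Subtracting this from $P_\theta^{\otimes(N+m)}(\mathcal A_\theta)$ gives the stated lower bound on the error of $T$. ∎

### A.4 Proof of Lemma 4

(a) By the chain rule, the increment is the expected KL divergence from $P_\theta$ to the predictive distribution given $N$ samples. That distribution is a mixture of the $P_{\theta'}$ with $\theta'\in\Theta_0$. By convexity and (4.2), the increment lies between $0$ and $\kappa A^2r^2/2=K/(4n)$.

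(b) We have
$$
\imath_N^\theta=\log M-\log\sum_{\theta'\in\Theta_0}e^{\ell_{\theta'}}\ \ge\ \log M-2\log\sum_{\theta'\in\Theta_0}e^{\ell_{\theta'}/2}.\tag{A.3}
$$
For $N\ge Ln$, we have $bNr^2\ge2K\ge\log M$. Jensen's inequality and (4.2) give
$$
g_\theta(N)\ge K-2\log\big(1+Me^{-bNr^2}\big)\ge K-2\log2\ge3K/4 .
$$

(c) We apply the Gaussian Poincaré inequality to the information density, as Polyanskiy and Verdú (2014) do for the Gaussian channel. Write $X_i=\mu+\Sigma^{1/2}z_i$ with standard Gaussian $z_i$. Then $\nabla_{z_i}\ell_{\theta'}=D_{\theta'}z_i+v_{\theta'}$, where
$$
D_{\theta'}=I-\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2},\qquad v_{\theta'}=\Sigma^{1/2}\Sigma'^{-1}(\mu'-\mu).
$$
The matrix $D_{\theta'}$ has the same eigenvalues as $\Sigma'^{-1/2}(\Sigma'-\Sigma)\Sigma'^{-1/2}$. Assumption 1 and (4.3) thus give
$$
\|D_{\theta'}\|\le\kappa,\qquad\|D_{\theta'}\|_{\mathrm F}\le Ar,\qquad\|v_{\theta'}\|_2^2\le\kappa A^2r^2 .
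$$
Let $V_{\theta'}=\sum_i\|D_{\theta'}z_i\|_2^2$. Then
$$
\mathbb E\,e^{V_{\theta'}/(4\kappa^2)}=\det\Big(I-\frac{D_{\theta'}^2}{2\kappa^2}\Big)^{-N/2}\le\exp\Big(\frac{NA^2r^2}{2\kappa^2}\Big).
$$
Summing over $\theta'$ and using Jensen's inequality, we get $\mathbb E\max_{\theta'}V_{\theta'}\le4\kappa^2\log M+2NA^2r^2$.

By the identity in (A.3), $-\nabla\imath_N^\theta$ is a convex combination of the gradients $\nabla\ell_{\theta'}$. Hence
$$
\mathsf{Var}_\theta(\imath_N^\theta)\le\mathbb E\max_{\theta'}\|\nabla\ell_{\theta'}\|_2^2
\le2\,\mathbb E\max_{\theta'}V_{\theta'}+2\kappa NA^2r^2
\le8\kappa^2\log M+6\kappa NA^2r^2 .
$$
For $N\le3Ln$, the right side is at most $16\kappa^2K+9LK\le10LK$. ∎

### A.5 Proof of Corollary 1

For each model, we bound $k$ in order to apply (3.1). We then construct a set satisfying (4.3), with universal $A$ and $K_*$, in order to apply (4.5).

**(a)** Write $\Omega=\Sigma^{-1}$. Since $\Sigma-\Sigma'=\Sigma(\Omega'-\Omega)\Sigma'$,
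$$
\|\Omega-\Omega'\|_{\mathrm F}\le\|\Sigma-\Sigma'\|_{\mathrm F}\le16\|\Omega-\Omega'\|_{\mathrm F}.
$$
There are at most $d^{d\Delta}$ possible graphs. Each confines $\Omega$ to a subspace of dimension at most $d(\Delta+1)$. A volume comparison in each subspace gives $\log M(r)\lesssim d\Delta\log d$ for all $r$, and the upper bound follows.

For the lower bound, let $h=\lfloor d/(2\Delta)\rfloor$. Form $\Delta$ left groups and $\Delta$ right groups, each of $h$ vertices. Join every left group to every right group by a perfect matching. Each resulting graph has maximum degree $\Delta$ and $p=\Delta^2h\asymp d\Delta$ edges.

If the matchings are independent and uniform, any given $s$ edges are all present with probability at most $(e/h)^s$, because $h!/(h-j)!\ge(h/e)^j$ for $0\le j\le h$. A random graph therefore shares at least $p/2$ edges with a fixed one with probability at most $2^p(e/h)^{p/2}$. Greedy selection yields at least $(h/(4e))^{p/2}$ graphs whose adjacency matrices satisfy
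$$
2p\le\|B-B'\|_{\mathrm F}^2\le4p .
$$
For large $d$, the logarithm of their number is at least $(p\log d)/4$.

Take $\Omega=I/2+aB$ with $a=\min\{1/(4\Delta),\,c\sqrt{(\log d)/n}\}$. Then $I/4\preceq\Omega\preceq3I/4$, so these models belong to the class. For a small universal $c$, (4.3) holds with $r=a\sqrt{2p}$, $A=23$ and
$$
K\asymp\min\{nd/\Delta,\ d\Delta\log d\}.
$$
If $n\ge\Delta^2\log d$, then $K\asymp d\Delta\log d$. Otherwise $\sqrt K/n\gtrsim\sqrt{d/(\Delta^3\log d)}\gtrsim1$. In both cases (4.5) gives the claim.

**(b)** The squared diameter of the class is at most $2q$, so $k(t)\le2qt$. The difference of two members has rank at most $2q$. Matrices of this rank with unit Frobenius norm admit an $\epsilon$-net of size $(9/\epsilon)^{2q(2d+1)}$ (Candès and Plan, 2011, Lemma 3.1). Discretizing the norm as well gives $\log M(r)\lesssim qd$. Thus $k(t)\lesssim q\min\{t,d\}$, which proves the upper bound.

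For the lower bound, put $p=q(d-q)$. At least half of the sign matrices $B\in\{\pm1\}^{(d-q)\times q}$ satisfy $\|B\|\le C\sqrt d$ for a universal $C$ (Vershynin, 2018, Theorem 4.4.5). By Hoeffding's inequality, a Hamming ball of radius $p/4$ contains at most a fraction $e^{-p/8}$ of all sign matrices. We can therefore select at least $e^{p/8}/2$ sign matrices of norm at most $C\sqrt d$ such that
$$
p\le\|B-B'\|_{\mathrm F}^2\le4p .
$$

Let $a=c/\sqrt{\max\{n,d\}}$, with $c$ small enough that $a\|B\|\le1$, and set
$$
\Sigma_B=I+\frac12\begin{pmatrix}I_q\\ aB\end{pmatrix}\begin{pmatrix}I_q\\ aB\end{pmatrix}^{\!\top}.
$$
These matrices belong to the class. Comparing blocks gives
$$
\tfrac12a^2\|B-B'\|_{\mathrm F}^2\le\|\Sigma_B-\Sigma_{B'}\|_{\mathrm F}^2\le\tfrac32a^2\|B-B'\|_{\mathrm F}^2 .
$$
For small $c$ and large $d$, (4.3) holds with $r^2=a^2p/2$, $A=4$ and $K\asymp q\min\{n,d\}$. Now apply (4.5). ∎

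### A.6 Proof of Corollary 2

An amplifier for $\Theta$ yields one for each $\Theta_S$ with no larger error. If $\overline k(128n)\ge1/2$, some $\Theta_S$ contains a set satisfying (4.3) with $\kappa=A=4$ and $K\ge\overline k(128n)/2$. The lower bounds then follow from (4.4) and (4.5).

For the upper bound, let $\widetilde\Sigma$ be the sample covariance of the first $\lfloor n/4\rfloor$ points. If $C_1$ is large, then $\frac23\Sigma\preceq\widetilde\Sigma\preceq\frac32\Sigma$ except with probability $2e^{-cn}$. This is Theorem 4.6.1 of Vershynin (2018), applied to the whitened contrasts.

In a fixed enumeration of the symmetric rational matrices, let $S$ be the first one with $\widetilde\Sigma/2.2\preceq S\preceq0.55\,\widetilde\Sigma$. On the preceding event, $S\preceq\Sigma\preceq4S$.

Multiply the next $\lfloor n/4\rfloor\ge n/8$ samples by $S^{-1/2}$, apply Lemma 2 to $\Theta_S$ with $t=2^{-17}n$, and transform the estimate back. If $\Theta_S$ is empty, use any estimate. Since $\mathsf{err}$ is affine-invariant, Theorem 2 gives (3.1) with an additional term $2e^{-cn}$. This term is $O(m/n)$. ∎

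### A.7 Proof of Proposition 1

Split the coordinates into $M$ blocks of size $q+1$, and let $D=\mathrm{diag}(q+1,2,\dots,2)$. The $i$-th member of the class is centered and has independent blocks. Block $i$ has covariance $D$, and the others have covariance $I$.

**Amplification.** Within one block, the statistic $W_n=\sum_{j\le n}x_j^\top(I-D^{-1})x_j$ is sufficient for the pair of covariances $\{I,D\}$. Treat the blocks independently, as follows. Add to $W_n$ the statistic of $m$ fresh $\mathcal N(0,I)$ vectors. Then draw $n+m$ vectors from their conditional law given this value of $W_{n+m}$. By sufficiency, that law is the same under $I$ and $D$.

The procedure is exact on the blocks with covariance $I$. On the remaining block, $W_n$ is distributed as $q\chi^2_n+\chi^2_{nq}$, with independent summands. For $n\ge2$, the $\chi_n^2$ density is unimodal and bounded by $n^{-1/2}$. Shifting $W_n$ by $v$ therefore changes its law by at most $|v|/(q\sqrt n)$ in TV distance.

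Couple each added term $z^\top(I-D^{-1})z$ with a genuine term $z^\top(D-I)z$, using the same standard Gaussian $z$. The genuine term is the larger one, and the difference has mean at most $2q$. The total error is at most $2m/\sqrt n$.

**Estimation.** Fix $i\ne i'$. Let $w\in\mathbb R^q$ list the diagonal entries of $\widehat\Sigma$ at the last $q$ coordinates of block $i$. Then
$$
2\,\mathsf{err}(\widehat\theta,\theta_i)+\mathsf{err}(\widehat\theta,\theta_{i'})\ge\|w-2\cdot\mathbf 1\|_2+\|w-\mathbf 1\|_2\ge\sqrt q .
$$
An estimate thus has loss below $\sqrt q/3$ for at most one member of the class. The pairwise KL divergences do not depend on $M$. For $M$ sufficiently large in terms of $q$ and $N$, Fano's inequality gives the claim. ∎

## Appendix B: Technical lemmas

**Lemma 5.** *Under Assumption 1, the bounds (4.2) hold.*

*Proof.* Let $v=\mu-\mu'$, and let $\rho_j\in[1/\kappa,\kappa]$ be the eigenvalues of $\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}$. Then
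$$
\mathsf{KL}(P_\theta\|P_{\theta'})=\tfrac12v^\top\Sigma'^{-1}v+\tfrac12\sum_j(\rho_j-1-\log\rho_j).
$$
The first bound follows from $\rho-1-\log\rho\le(\rho-1)^2/\rho$ and $\sum_j(\rho_j-1)^2\le\|\Sigma-\Sigma'\|_{\mathrm F}^2$.

For the second, put $\overline\Sigma=(\Sigma+\Sigma')/2$ and $B=\frac12\overline\Sigma^{-1/2}(\Sigma-\Sigma')\overline\Sigma^{-1/2}$. Gaussian integration gives
$$
-\log\int\sqrt{p_\theta p_{\theta'}}=\frac18v^\top\overline\Sigma^{-1}v-\frac14\log\det(I-B^2)\ge\frac{\|v\|_2^2}{8\kappa}+\frac{\|\Sigma-\Sigma'\|_{\mathrm F}^2}{16\kappa^2}.\qquad∎
$$

**Lemma 6.** *Let $1\le m\le N/4$. Let $U,U'$ be independent and uniform among $N\times m$ matrices with orthonormal columns, and put $R=U^\top U'$.*

*(a) For every $B\in\mathbb R^{N\times m}$, $\ \mathbb E\,e^{\langle U,B\rangle}\le\exp(\|B\|_{\mathrm F}^2/N)$.*

*(b) For $0\le w\le N/8$, $\ \mathbb E\det(I-RR^\top)^{-w}\le\exp(12wm^2/N)$.*

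*Proof.* Write $U=H(H^\top H)^{-1/2}$, where $H$ is an $N\times m$ standard Gaussian matrix. By rotation invariance, $U$ is independent of $H^\top H$.

(a) By symmetry, $\mathbb E(H^\top H)^{1/2}=\alpha I$ for some $\alpha>0$. A uniformly chosen singular value $\sigma$ of $H$ satisfies
$$
\mathbb E\sigma=\alpha,\qquad\mathbb E\sigma^2=N,\qquad\mathbb E\sigma^4=N(N+m+1)\le2N^2 .
$$
Hölder's inequality gives $\alpha^2\ge(\mathbb E\sigma^2)^3/\mathbb E\sigma^4\ge N/2$. Since $\mathbb E[H\mid U]=\alpha U$, Jensen's inequality yields
$$
\mathbb E\,e^{\langle U,B\rangle}\le\mathbb E\,e^{\langle H,B\rangle/\alpha}=e^{\|B\|_{\mathrm F}^2/(2\alpha^2)}\le e^{\|B\|_{\mathrm F}^2/N}.
$$

(b) Condition on $U'$. We have $\det(I-RR^\top)=\det W/\det(H^\top H)$, where $W=H^\top(I-U'U'^\top)H$ is Wishart with $N-m$ degrees of freedom. This ratio, Wilks' statistic, is a function of $U$ and is therefore independent of $H^\top H$.

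The determinant of an $m\times m$ standard Wishart matrix with $\nu$ degrees of freedom is a product of independent $\chi^2_{\nu-i+1}$ variables, $1\le i\le m$ (Anderson, 2003, Chapter 7). With $\alpha_i=(N-m-i+1)/2\ge N/4$, it follows that
$$
\mathbb E\det(I-RR^\top)^{-w}=\prod_{i=1}^m\frac{\Gamma(\alpha_i-w)\,\Gamma(\alpha_i+m/2)}{\Gamma(\alpha_i)\,\Gamma(\alpha_i+m/2-w)}.
$$
The logarithm of the $i$-th factor equals
$$
\int_0^w\!\!\int_0^{m/2}(\log\Gamma)''(\alpha_i-w+x+y)\,\mathrm dy\,\mathrm dx .
$$
For $z\ge N/8\ge1/2$, we have $(\log\Gamma)''(z)\le z^{-1}+z^{-2}\le24/N$. Each of the $m$ factors is thus at most $e^{12wm/N}$. ∎
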